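# The price of grouping: tight approximation exponents for single-item κ-grouping influence maximization, with and without feedback

Claude

*Autonomous unpublished manuscript*

**Keywords:** Influence maximization; Group buying; Adaptive seeding; Hardness of approximation; Percolation

## Abstract

In online group buying, an influenced person buys only as a member of a connected group of at least κ like-minded people. Rao et al. formulated the resulting seeding problem, κ-GJIM, and gave algorithms without a worst-case ratio. We determine the optimal approximation exponents in κ for the independent cascade model, when the budget is at least κ and every influence edge joins two people who can group together. This includes single-item campaigns with any number of hops of group faith. For seed sets chosen in advance, a simple algorithm has ratio $O(\kappa)$, and we prove that $\kappa^{1-\varepsilon}$ is impossible. When each cascade is observed before the next seed is chosen, we give a policy with ratio $O(\sqrt\kappa\log^{3/2}\kappa)$ against the best adaptive policy, and we prove that $\kappa^{1/2-\varepsilon}$ is impossible. The policy runs in polynomial time for every fixed κ, and its ratio depends on neither the network size nor the budget. Both lower bounds hold for every sufficiently large fixed κ, assuming NP ⊄ BPP.

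## 1. Introduction

A group-buying coupon becomes valid only when enough buyers use it together. A seller who advertises it by word of mouth therefore needs more than a large audience: the people reached must be able to find one another. Rao et al. [18] captured this in the κ-grouping joining influence maximization problem (κ-GJIM). They proved that it is NP-hard and that its objective is not submodular, and they proposed a local search and a greedy heuristic. Ordinary influence maximization has a constant approximation ratio [12], so the basic question is how much the minimum group size κ costs.

With arbitrary item preferences, the problem contains Densest $k$-Subgraph already for κ = 2 (Section 3), which hides the role of κ. We consider the case in which the group size is the only obstacle. There is one item, and people can group with those who sent them the coupon.

An example suggests two different answers. Suppose that everyone forwards the coupon to each of two new friends with probability 1/2. A cascade then reaches κ people with probability of order $1/\sqrt\kappa$. A seller who must be sure of a group in advance has to seed κ people. A seller who watches the cascade can restart it next to where it died, and needs only about $\sqrt\kappa$ seeds. A general network is much less convenient. Its groups may arise only from rare contacts between different cascades, and these contacts may become likely only when very many seeds are used together. Nevertheless, κ and $\sqrt\kappa$ turn out to be the correct orders, up to factors $\kappa^{o(1)}$.

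Our results concern independent cascades, budgets $k\ge\kappa$, and networks in which every influence edge is a faith edge between like-minded people.

1. We give an adaptive policy with ratio $O(\sqrt\kappa\log^{3/2}\kappa)$ against the optimal adaptive policy, and hence against the optimal seed set (Theorem 5). It runs in polynomial time for fixed κ.
2. For every $\varepsilon>0$ and large fixed κ, no polynomial-time policy has ratio $\kappa^{1/2-\varepsilon}$ unless NP ⊆ BPP, even against the optimal seed set (Theorem 2).
3. Under the same conditions, no polynomial-time algorithm finds a seed set with ratio $\kappa^{1-\varepsilon}$ (Theorem 1). This matches the exponent of a simple $O(\kappa)$ algorithm (Theorem 4).
4. The policy rests on a structural result (Theorem 3). Whatever yield per seed a campaign of any size achieves, a campaign with at most κ seeds achieves it up to a factor $O(\sqrt\kappa\log^{3/2}\kappa)$.

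Section 2 reviews related work and Section 3 describes the model. Section 4 formulates the problems and proves their hardness. Section 5 estimates the optimum by local quantities, Section 6 gives the algorithms, and Section 7 concludes.

## 2. Related work

We review earlier work from two sides: seeding problems, and the techniques that we use.

Kempe et al. [12] based influence maximization on greedy submodular maximization [16]. Objectives that need several active people at once include group influence [21], community-level influence [17] and matching influence [19]. In [17, 21] the groups are given in advance, whereas in κ-GJIM [18] they emerge from the cascade. Schoenebeck and Tao [20] prove strong hardness when the diffusion itself is non-submodular. Here the diffusion is the ordinary one and only the payoff changes. Golovin and Krause [9] gave a constant-factor adaptive policy for ordinary influence, and adaptivity gaps for that objective are studied in [3]. The guarantee of [9] needs diminishing returns, which grouping lacks. We know of no earlier ratio sublinear in κ, and no earlier lower bound polynomial in κ, for single-item κ-GJIM.

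Forcing an event by a few online interventions goes back to Lichtenstein et al. [13], and Etesami et al. [7] give optimal algorithmic bounds. Lemma 2 is a version of this principle, proved by Marton's entropy coupling [14]. Lemma 3 uses the exploration martingale of Aizenman, Kesten and Newman [2]; see also Hutchcroft [10]. Using these tools with a union bound over seeds would make the ratio depend on the size of the instance. Lemmas 3–5 avoid this. Lemma 5 uses the online Steiner tree of Imase and Waxman [11] and a clustering in the spirit of [1]. Greedy selection of small adaptive blocks appears in [4].

Our reductions start from Chan's theorem [6]. They use coverage gadgets as in Feige [8], bundling of variables as in Moshkovitz [15], and randomized products as in Berman and Schnitger [5].

## 3. Model

### 3.1. Grouping on the faith graph

Let $G=(V,E,p)$ be the directed influence graph, with $n=|V|$. Each arc $e$ is *live* independently with probability $p_e$. Write $C(v)$ for the set reachable from $v$ by live arcs. Seeding $v$ activates $C(v)$.

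Let $H$ be the undirected labeled-faith graph of [18] on $V$, after deleting the edges between different labels. If $A$ is the active set, a *group* is a component of $H[A]$ with at least κ nodes, and its members are *joiners*.

**Definition 1.** An instance is *faith-consistent* if the two ends of every arc of $G$ are adjacent in $H$.

This holds when everyone has the same label and faith means social distance at most $t$, for any $t\ge1$. All instances below are faith-consistent.

Some such condition is needed to isolate the role of κ. Given any graph, create for each edge $uv$ two nodes that form an isolated edge of $H$. Let $u$ surely activate one of them and $v$ the other. With κ = 2, this is Densest $k$-Subgraph.

### 3.2. Seeding with feedback

A *policy* chooses seeds one at a time. After each cascade ends, it sees the states of all arcs leaving active nodes. This is the full-adoption feedback of [9]. Joiners are counted at the end. Seeding an active node is allowed and has no effect. The future depends only on the active set and the remaining budget, so some optimal policy is deterministic and looks only at these.

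## 4. Problem formulation

**Definition 2.** Let $2\le\kappa\le k\le n$, and let $\sigma_\kappa(S)$ be the expected number of joiners of a seed set $S$. The *κ-GJIM problem* has optimum $\mathrm{OPT}=\max_{|S|\le k}\sigma_\kappa(S)$. The *adaptive κ-GJIM problem* maximizes the expected number of joiners over policies with at most $k$ seeds. Its optimum is $\mathrm{OPT}_a\ge\mathrm{OPT}$.

An algorithm has *ratio* $c$ if its expected value is at least $1/c$ times the optimum.

### 4.1. A common source of hardness

A *box system* has $\nu$ boxes. Each box has at most $A_0$ *ports* and at most $A_0$ *options*. An option is a subset of the ports of its box, and every port lies in some option. There are also *hubs*, each with $D$ *slots* that hold one port each. The ports of any one box fill at most $N$ slots in total.

Put $k=N\nu$. A *plan* gives a set of options to each of $N$ copies of every box, using at most $k$ options in all. Let $y(\pi)$ be the fraction of copies in which port $\pi$ is covered. The *load* of a hub is the average of $y$ over its slots.

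**Lemma 1.** *For all $\gamma,\eta\in(0,1)$ there is $A_0\ge2$ such that the following holds for all large fixed κ and all integers $D\in[\kappa^\eta,\kappa]$ and $N\in[\kappa^3,\kappa^4]$. Unless NP ⊆ BPP, no randomized polynomial-time algorithm distinguishes these cases.*

- *YES: some choice of one option per box covers all slots of at least $k/D^4$ hubs. We call these hubs full.*
- *NO: in every plan, at most $k/\kappa^2$ hubs have load above γ.*

**Proof.** Let $Q\ge3$ be prime. Apply Chan's theorem [6] to the pairwise independent subgroup $\{(a+bt)_{t\in\mathbb F_Q}:a,b\in\mathbb F_Q\}$. It gives the following NP-hard problem. We have a multiset of constraints over $\mathbb F_Q$, each on $Q$ distinct variables and with $Q^2$ satisfying assignments. We must decide whether at least half of them can be satisfied, or at most a fraction $2Q^{2-Q}$.

*Boxes and tests.* An occurrence is a position in a constraint. Take one box $X$ for each $\Delta$-tuple of occurrences. Its ports are $(X,j,b)$ for $j\le\Delta$ and $b\in\mathbb F_Q$. Each $a\in\mathbb F_Q^\Delta$ is an option covering the ports $(X,j,a_j)$. Thus $A_0=Q^\Delta$.

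A *test* is a constraint together with one of its satisfying assignments. To draw a port from a test, pick one of its variables $v$ uniformly, with its value $b$. Pick $j$ uniformly, and pick a uniform $X$ subject to $X_j$ being an occurrence of $v$. Output $(X,j,b)$. For a uniform test, the box drawn is uniform.

Put $\alpha=1/(2Q^2)$. In the satisfiable case, the options given by a good assignment cover every port of at least an α fraction of the tests.

Now take the other case and any plan. Let $y_v(b)$ be the mean of $y(X,j,b)$ in the draw above. Let $f(X)$ be the mean, over copies of $X$, of the number of options truncated at $Q$. Then $\mathbb Ef\le1$, and
$$\sum_b y_v(b)\le\frac1\Delta\sum_j\mathbb E[f\mid X_j\text{ is an occurrence of }v].$$
Choose $v$ by a uniform occurrence. The right side has mean at most 1. Its variance is at most $Q^2/\Delta$, since $\sum_j\operatorname{Var}\mathbb E[f\mid X_j]\le\operatorname{Var}f$. By Chebyshev's inequality, at most a fraction $Q^3/\Delta$ of the constraints contain a variable with $\sum_b y_v(b)>2$.

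Assign the variables independently, so that every other variable $v$ gets each value $b$ with probability at least $y_v(b)/4+1/(2Q)$. Put $\gamma_0=\gamma/3$ and take $Q\ge4/\gamma_0$. Call a test *high* if the mean of $y$ on its ports exceeds $\gamma_0$. A high test has at least $\gamma_0Q/2$ positions with $y_v(b)\ge\gamma_0/2$. If it has no exceptional variable, the random assignment matches it with probability at least $(2Q)^{-Q}(\gamma_0Q/4)^{\gamma_0Q/2}$. Hence the fraction of high tests is at most
$$\varphi=2Q^22^Q(\gamma_0Q/4)^{-\gamma_0Q/2}+Q^3/\Delta .$$
Choose $Q$, and then $\Delta$, so that $2\varphi^{\gamma_0}\le\alpha^{4/\eta}$.

*Hubs.* Draw $M=\lfloor k/(4D^2)\rfloor$ hubs independently. Each picks $r=\lfloor\log_{1/\alpha}D\rfloor$ uniform tests and fills its slots independently from their mixture. Then delete every hub that uses a box filling more than $N$ slots.

In the satisfiable case a hub is full with probability at least $\alpha^r\ge1/D$. Given its own draws, each of its boxes fills at most $D+N/(4D)$ slots in expectation. By Markov's inequality it is deleted with probability at most $D^2/N+1/4\le1/2$. So with probability at least $1/(4D)$, at least $M/(4D)\ge k/D^4$ full hubs survive.

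In the other case, fix a plan. A load above γ requires either $\gamma_0r$ high tests or a sampling error of $\gamma_0$. Its probability is at most $(2\varphi^{\gamma_0})^r+e^{-2\gamma_0^2D}\le\kappa^{-3}$. This happens to more than $k/\kappa^2$ hubs with probability at most $e^{-k/\kappa^2}\le e^{-\kappa\nu}$. There are at most $(N+1)^{A_0\nu}$ vectors $y$, so NO holds with probability at least $1-e^{-\nu}$.

Repeating the reduction $O(D)$ times proves the lemma. □

In both reductions, every copy of a box becomes a *cell*. A cell has a node for each option, a node for each port, and $B$ further nodes. Each option node has arcs of probability 1 to its ports and to these $B$ nodes. We will have $B\ge2A_0$, so a cell has at most $2B$ nodes. Each hub is one node. The graph $H$ is the underlying undirected graph of $G$, and the budget is $k$, the number of cells.

In the YES case we seed the chosen option in every cell. Conversely, any seeds define a plan that covers all active ports: take the seeded options, and one option containing each seeded port.

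In the rest of this section κ is large, ν is large in terms of κ, and implied constants depend on neither. The value of a seed set or policy can be estimated by simulation, so it suffices to separate the values in the two cases.

### 4.2. Hardness without feedback

**Theorem 1.** *Let $\varepsilon>0$ and let κ be a sufficiently large constant. Unless NP ⊆ BPP, κ-GJIM has no randomized polynomial-time algorithm with ratio $\kappa^{1-\varepsilon}$. This holds with one item, one-hop faith and an acyclic influence graph.*

**Proof.** Fix an integer $z\ge\max\{8,21/\varepsilon\}$ and set
$$\lambda=\lfloor\kappa^{1/z^2}\rfloor,\quad W=\lambda^{4z},\quad N=W^z,\quad D=\lambda^{2z+3},\quad\delta=\lambda^{-z-2},$$
$$L=\lfloor\kappa/\lambda^{7z}\rfloor,\quad B=\lceil2\cdot4^z\kappa/\lambda\rceil,\quad R=2z^2+2 .$$
Use Lemma 1 with $\eta=1/z^2$ and a small γ depending only on $z$.

A *wire of strength $p$* is a directed path with $L$ interior nodes. Each interior node is entered by an arc of probability $p^{1/L}$, and the last arc has probability 1.

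For every port build a butterfly with layers $0,\dots,z$, each indexed by $[W]^z$. Layer 0 consists of the $N$ copies of the port, and the other nodes are *junctions*. A node of layer $j-1$ has wires of strength $1/(\lambda W)$ to the $W$ nodes of layer $j$ that agree with it outside coordinate $j$. Each slot holding the port gets its own junction in layer $z$, with a wire of strength δ to its hub.

Regard cells, junctions and hubs as vertices and wires as edges. This graph has $O(k)$ vertices and maximum degree at most $A_0W$.

*YES case.* Process the slots of a full hub in turn. For each slot, examine its wire. If that wire is entirely live, walk backwards along entirely live wires, using only vertices not used before. At most $D(z+1)\le W/2$ vertices are ever used, so each backward step succeeds with probability at least $1/(4\lambda)$.

The number of distinct cells reached therefore dominates a binomial variable of mean $D\delta(4\lambda)^{-z}=\lambda4^{-z}$. By the choice of $B$, the hub is in a group with probability $1-o(1)$. It is connected to another hub with probability at most $D\delta^2\sum_{j\ge0}(A_0/\lambda)^j=O(1/\lambda)$. Hence $\mathrm{OPT}\ge\kappa k/(2D^4)$.

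*NO case.* Fix a seed set $S$ and its plan. A wire is *forged* if its interior has more than $L/\ln\kappa$ seeds. Any other wire *conducts* if the arcs into all its unseeded interior nodes are live and it does not start at an inactive port. Wires conduct independently. All strengths are at least $1/\kappa$, so a wire of strength $p$ conducts with probability at most $p^{1-1/\ln\kappa}\le ep$.

Put $\mu=\lceil12\gamma e^{z+1}\lambda\rceil$. In the graph of conducting wires, mark:

- (a) both ends of every forged wire;
- (b) all vertices of every subtree with $R$ vertices and no hub;
- (c) all vertices of every subtree with at most $R^2$ vertices and exactly $R$ hubs, whose leaves are all hubs;
- (d) every hub with μ edge-disjoint paths to cells through junctions only.

Rule (a) marks at most $2k\ln\kappa/L$ vertices. Rule (b) marks $O(k\lambda^{1-R})=O(k/\kappa^2)$ in expectation.

For (c), root the subtree at a hub and count embeddings of each of the $O(1)$ shapes. Each of the $R-1$ edges into a hub child contributes a factor $e\delta$. Each edge from a hub to a child contributes $eD\delta\ge1$, and there are at most $R-1$ such edges. Every other edge contributes at most 1. Since $D\delta^2=1/\lambda$, the expectation is again $O(k/\kappa^2)$.

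For (d), take a hub of load at most γ. In a butterfly there is exactly one path of length $z$ from each node of layer 0 to each node of layer $z$. So the expected number of the paths in (d) is at most
$$e^{z+1}D\delta\lambda^{-z}\gamma+eD\delta\sum_{j>z}(2e/\lambda)^j\le\mu/6 .$$
The hub is marked by (d) with probability at most $(\mu/6)^\mu/\mu!\le2^{-\mu}$. At most $k/\kappa^2$ hubs have larger load. In all, $O(k\ln\kappa/L)$ vertices are marked in expectation.

Delete the marked vertices. A remaining component has fewer than $R$ hubs, by (b) and (c). By (b) and (d), it has at most $R+R^2\mu$ cells and $O(D)$ vertices. Together with its incident wires it contains at most
$$2B(R+R^2\mu)+O(DWL)<\kappa$$
nodes, if γ is small enough. A single wire also has fewer than κ nodes.

Thus every group meets a marked vertex. Every joiner lies in a marked vertex, in a component adjacent to one, or on a wire incident to these. Each marked vertex accounts for $O(W\kappa)$ nodes, so $\sigma_\kappa(S)=O(k\lambda^{11z}\ln\kappa)$.

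The two cases differ by a factor $\Omega(\kappa/(\lambda^{19z+12}\ln\kappa))$, which exceeds $2\kappa^{1-\varepsilon}$. □

### 4.3. Hardness with feedback

A policy could follow the live wires above. To defeat policies, we replace the wires by critical branching trees.

**Theorem 2.** *Let $\varepsilon>0$ and let κ be a sufficiently large constant. Unless NP ⊆ BPP, no randomized polynomial-time policy always obtains $\mathrm{OPT}/\kappa^{1/2-\varepsilon}$ joiners in expectation. This holds with one item, one-hop faith and an acyclic influence graph.*

**Proof.** Let $\eta=\min\{1/8,\varepsilon/18\}$ and set
$$\lambda=\lfloor\kappa^\eta\rfloor,\quad D=\lambda^4,\quad N=\kappa^3,\quad h=2\lfloor\sqrt\kappa/(2\lambda)\rfloor,\quad B=\lceil\kappa/\lambda\rceil .$$
Use Lemma 1 with $\gamma=1/(1000R)$, where $R=\lceil1/\eta\rceil+1$.

For every slot and every copy of its port, create a complete binary tree of depth $h$ with downward arcs of probability 1/2. The port copy has an arc of probability $\lambda h/(DN)$ to the root. Every leaf has an arc of probability 1 to the hub. A cell has at most $N$ trees.

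The probability $u_j$ that a cascade in a tree descends $j$ levels satisfies $u_0=1$ and $u_{j+1}=u_j-u_j^2/4$. Taking reciprocals gives $3/(j+3)\le u_j\le4/(j+4)$.

*YES case.* Cells reach a full hub independently, each with probability at most $4\lambda/N$, and the expected number that do is at least $2\lambda$. So the hub is in a group with probability $1-o(1)$. It is connected to another hub with probability at most $4\lambda\cdot4\lambda/D=o(1)$. Hence $\mathrm{OPT}\ge\kappa k/(2\lambda^{16})$.

*NO case.* Fix any policy. Give each arc two independent coins. Use the first if its tail is activated by a seed in a cell, and the second otherwise. This does not change the law of the process.

A tree node activated by a seed inside its tree is *stray*. In expectation, each seed creates at most $h+1$ stray nodes, on $O(\log h)$ levels. A tree is *forged* if it has stray nodes on at least $h/2$ levels. The expected number of forged trees is $O(k\log h/h)$.

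The *natural set* of a tree consists of its nodes reachable from its port copy by first coins. The tree is a *hit* if this set reaches depth $h/2$, which has probability at most $8\lambda/(DN)$. Let $\mathcal G$ be the multigraph on cells and hubs whose edges are the hits with active ports. If a tree connects its port to its hub by active nodes, it is forged or is an edge of $\mathcal G$. We delete three kinds of edges from $\mathcal G$.

(a) *Edges at heavy cells.* A cell is *heavy* if its natural sets have total size $Y>B$. Put $\theta=(h+1)^{-2}$, and let $b_j$ be the logarithm of the moment generating function at θ of the size of a cascade of depth $j$. Then $b_0=\theta$ and
$$b_{j+1}=\theta+2\ln\frac{1+e^{b_j}}2\le\theta+b_j+\frac{b_j^2}4 .$$
So $b_j\le2\theta(j+1)$ for $j\le h$, and $\mathbb Ee^{\theta Y}\le e^{4\lambda/D}\le2$. Also $\theta B\ge\lambda/4$. The expected numbers of nodes, natural nodes and trees of heavy cells are therefore at most $k\kappa^{O(1)}e^{-\lambda/4}\le k/\kappa$.

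(b) *Edges at hubs of degree above $50\gamma\lambda$.* For each port, list its copies in order of activation. The hits of a copy are independent of everything that precedes its activation. We may therefore draw these lists of hit patterns independently in advance.

For a fixed vector $y$ of a plan, count the hits among the first $Ny(\pi)$ entries of each list. Distinct hubs are independent. A hub of load at most γ has mean at most $8\gamma\lambda$, so it exceeds $50\gamma\lambda$ with probability at most $2^{-50\gamma\lambda}\le\kappa^{-3}$. Take a union bound over $y$ as in Lemma 1. With probability at least $1-e^{-\nu}$, at most $2k/\kappa^2$ hubs exceed the threshold, whichever plan the policy ends with.

Each hub has more than $50\lambda$ hits with probability at most $2^{-50\lambda}$. So the expected number of edges in (b) is at most $100\lambda k/\kappa^2+kN(2^{-50\lambda}+e^{-\nu})=O(k/\kappa)$.

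(c) *Edges of subtrees with exactly $R$ hubs whose leaves are all hubs.* Such a subtree has at most $R-1$ cells. The expected number of hits is at most $8\lambda$ at a hub and $8\lambda/D$ at a cell. Counting as in Theorem 1 gives $O(k(\lambda^2/D)^{R-1})=O(k/\kappa)$ edges in expectation.

After these deletions, each component has fewer than $R$ hubs and at most $1+50\gamma\lambda R$ cells. Unless it is a heavy cell, it accounts for at most $3B(1+50\gamma\lambda R)+R<\kappa/2$ non-stray nodes.

Consider a group in which at least half of the nodes are non-stray. These nodes must lie in heavy cells, or in components incident to a deleted edge or a forged tree. The other groups have at most twice as many nodes as there are stray nodes. The expected number of joiners is thus
$$O(kh+\kappa k\log h/h)=O(k\lambda\sqrt\kappa\log\kappa).$$
The two cases differ by a factor $\Omega(\sqrt\kappa/(\lambda^{17}\log\kappa))$, which exceeds $2\kappa^{1/2-\varepsilon}$. □

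## 5. Estimation for the optimum

We now bound $\mathrm{OPT}_a$ by quantities that involve few seeds. The plan is to reproduce a small part of an optimal campaign. Its cascades and its connections are reproduced separately. From here on, all implied constants are absolute.

### 5.1. Steering a cascade

A *probing procedure* is a finite randomized procedure that maintains a set of *recruited* nodes. It may seed a node and recruit it. It may also probe a new arc from a recruited node to an unrecruited one, and it recruits the head if the arc is live.

Its *transcript* lists its private coins and its probe outcomes $x_t\in\{0,1\}$. Let $\mathsf P$ be the law of the transcript and $p_t$ the probability of the $t$-th probed arc. For laws $\mathsf Q,\mathsf Q'\ll\mathsf P$, let $q_t,q'_t$ be the probabilities of $x_t=1$ given the preceding transcript.

**Lemma 2.**

1. *Some policy generates a transcript with law $\mathsf Q$, activates all recruited nodes, and seeds only recruited nodes. Beyond the procedure's own seeds, it uses $\mathbb E_{\mathsf Q}\sum_t(q_t-p_t)^+$ seeds in expectation.*
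2. *If $\mathsf Q=\mathsf Q'(\cdot\mid F)$ and at most $m$ probes are live on $F$, then $\mathbb E_{\mathsf Q}\sum_t(q_t-q'_t)^+\le\sqrt{2m\ln(1/\mathsf Q'(F))}$.*

**Proof.** Draw each private coin from its conditional law under $\mathsf Q$. At a probe, look at the real arc, which is visible because its tail is active.

If $q_t>p_t$, declare a live arc live. Declare a dead arc live with probability $(q_t-p_t)/(1-p_t)$, and in that case seed its head. If $q_t\le p_t$, declare a dead arc dead, and declare a live arc live with probability $q_t/p_t$.

The transcript so far depends only on private coins and earlier probed arcs. So the real arc is live with conditional probability $p_t$, and the declared outcome has the required law. This proves 1.

For $q\ge q'$, the Bernoulli relative entropy is at least $(q-q')^2/(2q)$. The chain rule and Cauchy–Schwarz give
$$\Big(\mathbb E_{\mathsf Q}\sum_t(q_t-q'_t)^+\Big)^2\le2\,\mathbb E_{\mathsf Q}\Big[\sum_tq_t\Big]\,\mathrm{KL}(\mathsf Q\|\mathsf Q')\le2m\ln\frac1{\mathsf Q'(F)}.\qquad\square$$

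### 5.2. Connecting two cascades

Assume that κ is large, and put $a=\sqrt{12\kappa\ln\kappa}$ and $g=\lceil3a\rceil$.

The *search from $v$* is the probing procedure that seeds $v$ and explores in breadth-first order, until it has κ nodes or no arc to probe. Define
$$F_v=\{|C(v)|\ge\kappa\},\qquad E_{v,w}=\{w\in C(v)\}\setminus F_v .$$
If $\Pr[E_{v,w}]>0$, let $c(v,w)=\mathbb E_{\mathsf Q}\sum_t(q_t-p_t)^+$ for this search and $\mathsf Q=\mathsf P(\cdot\mid E_{v,w})$.

**Definition 3.** The pair $(v,w)$ is a *link* if $\Pr[E_{v,w}]>0$ and $c(v,w)\le2a$.

The event $E_{v,w}$ may have probability about $1/n$, so Lemma 2 alone does not bound $c(v,w)$ in terms of κ. We sum over all targets $w$ instead.

**Lemma 3.** *If $\Pr[F_v]\le\kappa^{-6}$, then with probability at least $1-\kappa^{-3}$, the pair $(v,w)$ is a link for every $w\in C(v)$.*

**Proof.** Let $M=\sum_t(x_t-p_t)$, so $M\le\kappa$. For $\theta>0$, the product of the factors $(1+\theta)^{x_t}e^{-\theta p_t}$ is a supermartingale. Its final value is at least $e^{\theta M-\theta^2\kappa/2}$. Taking $\theta=a/\kappa$ gives $\Pr[M>a]\le\kappa^{-6}$.

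For an event $F$ decided by the search, let $\Delta_t(F)$ be its conditional probability when the $t$-th probed arc is set live, minus that when it is set dead. Then
$$\mathbb E\sum_tp_t(1-p_t)\Delta_t(F)=\mathbb E[\mathbf 1_FM].\tag{1}$$
By Bayes' rule,
$$\mathbb E\sum_tp_t(1-p_t)\Delta_t(E_{v,w})^+=\Pr[E_{v,w}]\,c(v,w).\tag{2}$$
Making an arc live can destroy $E_{v,w}$ only by causing $F_v$. Fewer than κ of the events $E_{v,w}$ hold at once. Therefore
$$\sum_w\Delta_t(E_{v,w})^-\le\kappa\,\Delta_t(F_v).\tag{3}$$

Let $Y\le\kappa$ count the nodes $w$ for which $E_{v,w}$ holds and $c(v,w)>2a$. Sum (2) over all $w$ with $c(v,w)>2a$, and apply (1) and (3):
$$2a\,\mathbb EY\le\mathbb E[YM]+\kappa\,\mathbb E[\mathbf 1_{F_v}M]\le a\,\mathbb EY+2\kappa^{-4}.$$
So $\mathbb EY\le\kappa^{-4}$. Adding $\Pr[F_v]$ proves the claim. □

A link remains useful whatever the policy has already observed.

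**Lemma 4.** *Let $(v,w)$ be a link. Suppose that the current active set $A$ has $v$ and $w$ in different components of $H[A]$. Then some policy merges two components using at most $g$ seeds in expectation. Every node that it activates becomes connected to $A$.*

**Proof.** Let $A_1$ be the component of $v$. Consider a search transcript in $E_{v,w}$ and the path from $v$ to $w$ in its search tree. Let $y$ be the first node of this path in $A\setminus A_1$. Let $x$ be the successor of the last node of $A_1$ before $y$. Distinct components are not adjacent, so $x\ne y$. The path from $x$ to the predecessor of $y$ avoids $A$ and connects two components. Let $j\le\kappa$ be the position of $x$ in the order of recruitment.

The policy first samples $j$ from its law given $E_{v,w}$. It then generates a search transcript conditioned on $E_{v,w}$ and on $j$. It seeds the $j$-th recruited node and calls it *real*. A node outside $A$ that is recruited from a real node is also real. Probes from real nodes to nodes outside $A$ are steered on the real arcs as in Lemma 2. These arcs were unobserved at the start. All other outcomes are drawn by private coins, using the original arc probabilities to define the conditioned law.

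The real nodes become active and contain the required path. They are connected to $A_1$, and so is everything that they activate.

Let $q'_t$ refer to conditioning on $E_{v,w}$, and $q_t$ to conditioning also on $j$. We have $(q_t-p_t)^+\le(q'_t-p_t)^++(q_t-q'_t)^+$. Averaged over $j$, the first terms sum to $c(v,w)$. The entropy of $j$ is at most $\ln\kappa$, so by Lemma 2 and Jensen's inequality the second terms sum to at most $\sqrt{2\kappa\ln\kappa}$. The expected cost is at most $1+2a+\sqrt{2\kappa\ln\kappa}\le g$. □

### 5.3. Selecting cascades online

An optimal policy may choose later seeds in response to earlier cascades. To reproduce some of its cascades, we must decide whether to take each one before seeing it. The next lemma does so with a success probability independent of $k$.

Points $1,\dots,k$ of a metric space arrive in order. Distances between distinct points are infinite or integers at least $g$. Each point reveals its distances to the earlier ones, and has a hidden nonnegative integer weight. Fix an integer $\ell\le\kappa$. A *piece* is a set of points of positive weights, with total weight in $[\kappa,2\kappa)$, that can be visited by a path of length at most $\ell$. Put $\ell'=\ell(1+\ln\kappa)$ and $m=\lfloor1+204\ell'/g\rfloor$.

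**Lemma 5.** *There is a randomized rule that accepts or rejects each point on arrival, without seeing weights, and has the following property. If there are at least $k/\kappa$ disjoint pieces, then with probability $\kappa^{-O(m)}$ the accepted set has weight in $[\kappa,3\kappa)$ and a spanning tree of length at most $204\ell'$.*

**Proof.** A set as required has at most $m$ points. We show that $k/\kappa^{O(1)}$ points are each the first point of such a set, and that the set can be recognized online from its first point and a *description* of $O(m)$ integers at most $\kappa^{14}$. The rule guesses the first point and the description uniformly.

In each piece, join every member $i$ but the first to a nearest earlier member, its *parent*, at distance $d_i$. The first member and the members with $d_i\ge t$ are pairwise at least $t$ apart. Hence at most $\ell/t$ members have $d_i\ge t$, and $\sum_id_i\le\ell'$.

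Cut the parent edge of $i$ if at least $\kappa^{14}$ points earlier than $i$ lie within distance $d_i$ of its parent. This splits the pieces into *fragments*. A member whose parent edge is uncut is specified by three integers: the position of its parent in the fragment, the distance $d_i$, and its rank in arrival order within that ball. So a fragment can be recognized online from its first point and a short description. If $k/(2\kappa)$ pieces are uncut, we are done.

Otherwise, $k/(2\kappa)$ pieces are cut. For each fragment $F$ of a cut piece, choose an incident cut edge. Take the parent edge of its first point if there is one. Let $r_F$ be the length of $F$ plus twice the length of the chosen edge. The ball of radius $r_F$ around the first point of $F$ contains at least $\kappa^{14}$ points.

Within a piece, $\sum_Fr_F\le4\ell'\le\kappa^2$. So one of its fragments has $r_F/\mathrm{weight}(F)\le4\ell'/\kappa$. Among the fragments so obtained, at least $k/\kappa^5$ share the same radius $r$ and weight $w$. Call their first points *leaders*.

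Call a point *dense* if at least $\kappa^7$ earlier points lie within $4r$ of it. A maximal family of leaders with disjoint $r$-balls has at most $k/\kappa^{14}$ members. It partitions the leaders into that many classes of diameter at most $4r$. Hence all but $k/\kappa^7$ leaders are dense.

Cluster the points online as follows. A dense point becomes a *center* if no earlier center is within $8r$. Each arriving point then joins the earliest center within $8r$, if there is one. Every dense point joins a cluster. The $4r$-balls of the centers are disjoint, so there are at most $k/\kappa^7$ clusters.

In each cluster, split the leaders in arrival order into batches of $t=\lceil\kappa/w\rceil\le\kappa$, discarding the remainder. There are at least $k/(2\kappa^6)$ batches. They occupy disjoint stretches of their clusters, so at least $k/(4\kappa^6)$ of them span at most $4\kappa^6$ points of the cluster.

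Take the union of the fragments of such a batch. It is recognized online from its first point, the value $r$, the offsets of its leaders within the cluster, and the descriptions of its fragments. Its weight is $tw\in[\kappa,3\kappa)$. Its leaders are within $16r$ of each other, so it has a spanning tree of length at most $17tr\le17\cdot3\kappa\cdot4\ell'/\kappa=204\ell'$. □

### 5.4. The local bound

Let $s_b$ be the largest probability with which a policy with $b$ seeds creates a group. Define
$$\beta=\max_v\mathbb E\big[|C(v)|\mathbf 1_{F_v}\big],\qquad\psi=\max\Big\{\beta,\ \max_{1\le b\le\kappa/2}\frac{\kappa s_b}b\Big\}.$$

**Theorem 3.** *Every faith-consistent instance satisfies $\mathrm{OPT}_a=O\big(k(1+\psi)\sqrt\kappa\log^{3/2}\kappa\big)$.*

**Proof.** Let $\rho=\mathrm{OPT}_a/k$. Let an optimal policy choose $v_1,\dots,v_k$, and let $C_i$ be the set newly activated by $v_i$. The sets $C_i$ are disjoint, and each nonempty one is connected in $H$. Given the past, $C_i$ is stochastically dominated by a fresh copy of $C(v_i)$. In particular $\rho\le\kappa+\beta$, which settles bounded κ.

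For large κ we must show $\rho=O((1+\psi)g\log\kappa)$. We may assume $\rho\ge132g$ and $\beta\le\rho/g$. Then $\rho\le2\kappa$ and $\beta\le g$. Put $\ell=\lceil132g\kappa/\rho\rceil$, so that $g\le\ell\le\kappa$.

It suffices to find a policy that surely creates a group and uses at most $c=O(\ell')$ seeds in expectation, with $c\ge1$. Indeed, if $c>\kappa/4$ then $\rho=O(g\log\kappa)$. Otherwise $s_{\lfloor2c\rfloor}\ge1/2$ by Markov's inequality, and $\psi\ge\kappa/(4c)=\Omega(\rho/(g\log\kappa))$.

If some $v$ has $\Pr[F_v]>\kappa^{-6}$, steering its search into $F_v$ costs at most $1+a$ by Lemma 2. So assume that Lemma 3 applies to every node.

*Step 1: the optimal campaign has many pieces.* Form an undirected graph on $V$ in which edges of $H$ have length 1 and links have length $g$. For $i\ne j$, let $d(i,j)$ be $g$ plus the distance from $v_i$ to $v_j$ in this graph. Give $i$ the weight $|C_i|$ if $|C_i|<\kappa$, and weight 0 otherwise.

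Call $C_i$ *regular* if $|C_i|<\kappa$ and $(v_i,w)$ is a link for all $w\in C_i$. By Lemma 3, the irregular cascades have expected total size at most $k(\beta+1)\le2gk$.

Consider a group made of $u$ nonempty cascades, with $Y$ nodes in irregular ones. Connect its cascades by $u-1$ edges of $H$. Connect the ends of these edges to their seeds, by links in regular cascades and by spanning trees in irregular ones. The total length is at most $(2g+1)u+Y$. Doubling gives a path through the $u$ indices of $d$-length at most $7gu+2Y$. Over all groups, these paths have expected total length at most $11gk$.

Cut each path greedily into segments of weight in $[\kappa,2\kappa)$. A group of weight $w\ge\kappa$ yields at least $w/(3\kappa)$ segments. A group of smaller weight contains a cascade of size at least κ, and such cascades have expected total size at most $k\beta$. So the groups of weight at least κ have expected total weight at least $\rho k-2k\beta\ge\rho k/2$.

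The expected number of segments is thus at least $\rho k/(6\kappa)$. In expectation, at most $11gk/\ell\le\rho k/(12\kappa)$ of them are longer than $\ell$. The rest are disjoint pieces. Their number is at most $k$ and has mean at least $2k/\kappa$. With probability at least $1/\kappa$ it is therefore at least $k/\kappa$.

*Step 2: activating κ nodes.* Consider the following probing procedure. It simulates the optimal policy and runs the rule of Lemma 5. The distances from $i$ to earlier indices are known before $C_i$ is drawn. If $i$ is accepted, the procedure seeds $v_i$ and explores $C_i$ by probes. Otherwise it draws $C_i$ by private coins.

With probability $\kappa^{-O(m)}$, the accepted set $I$ is as in Lemma 5 and consists of indices of positive weight, since the sets constructed there are subsets of pieces. On this event $|I|\le m$, at least κ nodes are recruited, and fewer than $3\kappa$ probes are live. By Lemma 2, we can force the event at expected cost
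$$m+O\big(\sqrt{\kappa m\log\kappa}\big)=O(gm)=O(\ell').$$
Afterwards at least κ nodes are active, and each is connected in the active faith graph to some $v_i$ with $i\in I$.

*Step 3: connecting them.* The nodes $v_i$ with $i\in I$ lie in a connected subgraph $T$ of the graph of Step 1, of length at most $204\ell'$. Seed all nodes of $T$. Every active component now meets $T$. Since $T$ has at most $204\ell'/g$ links, there are at most $1+204\ell'/g$ components.

While there is more than one, some link of $T$ has its ends in different components, and we apply Lemma 4. Every component still meets $T$ afterwards. This step has expected cost $O(\ell')$, and it ends with a connected active set of at least κ nodes. □

## 6. Algorithms

### 6.1. Seed sets

Let $n_\kappa$ be the number of nodes in components of $H$ of size at least κ. Clearly $\mathrm{OPT}_a\le n_\kappa$.

The algorithm **Direct** seeds these components entirely, one at a time. At the first one that does not fit, it spends the remaining budget on a connected subset if at least κ seeds remain, and then stops. Since $k\ge\kappa$, it obtains at least $\min\{n_\kappa,k/2\}$ joiners.

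**Theorem 4.** *On faith-consistent instances with $k\ge\kappa$, κ-GJIM has a randomized polynomial-time algorithm with ratio $O(\kappa)$.*

**Proof.** Let $f(S)$ be the expected size of the union of the sets $C(v)$ with $v\in S$ and $|C(v)|\ge\kappa$. It is an average of coverage functions, and $f(S)\le\sigma_\kappa(S)\le f(S)+\kappa k$ for $|S|\le k$. The greedy algorithm [16] with sampled estimates obtains at least $(1-1/e)\max_{|S|\le k} f(S)-1$ in expectation. Run it or Direct, each with probability 1/2. □

### 6.2. Adaptive seeding

After any history, let $J$ be the set of current joiners. The *residual instance* has node set $V\setminus J$. Observed arcs get probability 0 or 1 according to their states, and the other arcs keep their probabilities. Two nodes are adjacent in its faith graph $H'$ if they are adjacent in $H$ or are both adjacent to the same current group.

This instance is faith-consistent. A policy for it starts from an empty active set and can be executed in the real network. Each joiner that it creates is a new real joiner.

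**Lemma 6.** *Condition the arcs on any history. Then any policy with $k$ seeds, run from the start in the original instance, has expected value at most $2|J|$ plus the adaptive optimum of the residual instance.*

**Proof.** No live arc leaves $J$. So the policy induces a residual policy that activates the same nodes outside $J$. The induced policy skips seeds in $J$ and simulates unobserved arcs into $J$.

Consider an original joiner outside $J$ that is not a residual joiner. Its active component in $H'$ has fewer than κ nodes, and it must be adjacent to a group of $J$. Each such group is adjacent to at most one active component of $H'$, and there are at most $|J|/\kappa$ groups. So at most $|J|$ joiners are lost outside $J$, and at most $|J|$ inside it. □

**Algorithm 1 (Local-Greedy).** While fewer than $\lceil k/2\rceil$ units of budget have been charged, perform a round.

1. Form the residual instance.
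2. Estimate $\beta_v=\mathbb E[|C(v)|\mathbf 1_{F_v}]$ within 1 for every $v$, and compute $s_b$ for $1\le b\le\kappa/2$.
3. Choose the largest among the estimates of $\beta_v$ and the values $\kappa s_b/b$.
4. In the first case, seed $v$ and charge 1. In the second case, run a policy attaining $s_b$ and charge $b$.

The total charge is at most $k$. Polynomially many samples make all estimates accurate with probability at least $1-1/n$.

The values $s_b$ and their policies come from dynamic programming over the active set and the remaining budget. Until a group appears, each cascade has fewer than κ nodes, so the active set has fewer than $\kappa^2$. The probability that a cascade equals a given set of fewer than κ nodes is found by enumerating the arcs inside that set. The running time is $n^{O(\kappa^2)}$ times a polynomial in the input length. The steering policies of Section 5 are used only in the analysis.

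**Theorem 5.** *On faith-consistent instances with $k\ge\kappa$, running Direct or Local-Greedy with probability 1/2 each gives*
$$\Omega\!\left(\frac{\mathrm{OPT}_a}{\sqrt\kappa\,\log^{3/2}\kappa}\right)$$
*joiners in expectation, in polynomial time for every fixed κ.*

**Proof.** Let $U$ be the expected value of Local-Greedy. For $\tau=1,\dots,\lceil k/2\rceil$, consider the round that charges unit τ. Let $\psi_\tau$ be the value of ψ in its residual instance. Let $r_\tau$ be the true value, $\beta_v$ or $\kappa s_b/b$, of its choice.

A round with charge $b$ and true value $r$ gains at least $br$ joiners in expectation. Its charge is fixed before it is executed, so $U\ge\sum_\tau\mathbb Er_\tau$. Accurate estimates give $r_\tau\ge\psi_\tau-2$, and always $\psi_\tau\le n$. Hence $\mathbb Er_\tau\ge\mathbb E\psi_\tau-3$, and some τ has $\mathbb E\psi_\tau\le2U/k+3$.

Stop just before executing the round that charges this τ. Unobserved arcs keep their laws, and $\mathbb E|J|\le U$. Lemma 6 and Theorem 3 give
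$$\mathrm{OPT}_a\le2U+O\big(\sqrt\kappa\log^{3/2}\kappa\big)(4k+2U).$$
Direct obtains either $n_\kappa\ge\mathrm{OPT}_a$ or at least $k/2$ joiners, which completes the proof. □

## 7. Conclusions

For faith-consistent group buying with $k\ge\kappa$, and assuming NP ⊄ BPP, the best polynomial-time ratio for large fixed κ is $\kappa^{1-o(1)}$ with seed sets and $\kappa^{1/2\pm o(1)}$ with full-adoption feedback. Watching the campaign thus halves the exponent, even though the policy is compared with a stronger optimum.

Two questions remain. Our policy is polynomial only for fixed κ, and we do not know whether its ratio can be reached in time polynomial in both $n$ and κ. Our hard instances are directed, and the exponents for symmetric influence probabilities may be smaller.
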